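# The Limits of Reward Models for Exposure Fairness: Linear Cascading Bandits on Smoothed Catalogs

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to reduce exposure bias in online learning to rank is to keep the item selection rule and change the rewards given to the learner. We study how far this can go for a single ridge-regression cascading bandit with UCB scores. The $m$ item vectors are arbitrary points of the unit ball in $\mathbb R^d$, perturbed once by Gaussian noise of scale $s$. The rewards may be any bounded function of the history, and the exploration schedule may be any nondecreasing sequence.

We prove that, at every horizon, one minus the Gini index of exposure is at most $P/(\nu sm)$ in expectation, plus a term counting the rounds in which the learner's *signal* is below $\nu$. The signal measures how far the scores are from being cancelled. The factor $P$ is polynomial in $d$, the list length $K$, $\log(m/s)$, the ridge parameter and the inverse examination probability. The rate $1/(\nu sm)$ is attained in the long run, up to such factors, on suitable catalogs with $K>d\ge 1+16\ln m$, small $s$ and low attraction probabilities.

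Reward models that credit clicks, penalize other items only mildly and maintain their click rate always keep a signal. This includes the exposure-aware model of Mansoury, Mobasher and van Hoof with a small penalty, under UCB or Thompson sampling. When the other parameters are polylogarithmic in $m$, these models spread exposure over only polylogarithmically many items.

## 1 Introduction

A recommender system decides which items are seen, and a system that learns from its own recommendations can keep returning to the same few. Cascading bandits [12] are a standard model of this interaction. Their linear version [22] is meant for large catalogs, because its regret bounds depend on the feature dimension rather than on the number of items [19, 22].

**Problem definition.** Most remedies for exposure bias act when the list is selected [6, 9, 21]. Mansoury, Mobasher and van Hoof [14] proposed acting when the model is updated. Their exposure-aware reward model weights clicks and penalties by position, and it improves Gini-based fairness measures in their experiments. Such a remedy is attractive because the selection rule is left untouched. They also observed that more exploration does not give fairer exposure, and they left Thompson sampling for future work. We ask the question behind their proposal: *how equal can any reward model make the exposure of a linear cascading bandit?*

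**Research gap.** Existing descriptions of how bandit algorithms allocate their plays assume that the rewards fit the learner's model. Fan and Glynn [8] give limit laws for unstructured arms. Liu, Tan and Xu [13] show that LinUCB approaches an optimal design when gaps are small. Position-dependent rewards do not fit the linear model, and history-dependent rewards can prevent convergence altogether. Work on reward poisoning [10, 20] studies how to steer a learner to one target, whereas fairness needs many.

Geometry alone does not settle the question. Low dimension limits what a dot-product recommender can show [15], and perturbed point sets have few extreme points in fixed dimension [5]. The latter bounds are exponential in $d$, and once $d$ is a large multiple of $\log m$, every item can be ranked first by some parameter. To our knowledge, no exposure bound polynomial in $d$ was known for a linear bandit with modified rewards.

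**Contributions and findings.** We use smoothed analysis [17]: an arbitrary catalog is perturbed by noise of scale $s$. Unlike in smoothed contextual bandits [11], the noise is drawn only once, and the designer of the rewards may know it. We call $m$ times one minus the Gini index the *effective catalog size*.

1. **Upper bound (Theorem 1).** Take any bounded reward model and any nondecreasing UCB schedule. If the learner keeps signal $\nu$, its expected effective catalog size is at most $1/(\nu s)$ times a polynomial in $d$, $K$, $\log(m/s)$, the ridge parameter and the inverse examination probability. This bound does not grow with the horizon.
2. **Matching construction (Theorem 2).** For $K>d\ge1+16\ln m$, small $s$ and low attraction probabilities, there are catalogs and reward models that reach $\min\{m,1/(\nu s)\}$ in the long run, up to polynomial factors in $d$ and $K$. Thus neither the signal nor the smoothing can be dropped.
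3. **Accuracy forces concentration (Corollary 3).** If clicks are rewarded, penalties are small and the click rate is maintained, the signal condition holds automatically. This covers the model of [14] with small penalties, under both UCB and Thompson sampling.

The proof combines two facts. The scores of a ridge learner move along a short path whatever the rewards are. Along each small piece of that path, a smoothed catalog has few items that can enter the list.

## 2 Background

There are $m\ge3$ items with features $x_1,\dots,x_m\in\mathbb R^d$. In each of $n$ rounds, a list of $K\le m$ distinct items is shown. An *impression* is a pair $(t,i)$ such that item $i$ is shown in round $t$, so there are $Kn$ impressions. We write $\|x\|_M^2=x^\top Mx$ and

$$\ell=\ln m,\qquad r=\sqrt d+2\sqrt\ell .$$

### 2.1 Cascading bandit

Item $i$ attracts the user with probability $w(i)=\theta^\top x_i\in[0,1]$, where $\|\theta\|\le1$. Attractions are independent across items and rounds. The user examines the list from the top, clicks the first attractive item and stops.

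We let $q>0$ be a lower bound on the probability that a list is examined to its last position. For example, $q=1$ if $K=1$, and $q=1/2$ is valid if all $w(i)\le 1/(2K)$.

### 2.2 Measuring exposure fairness

Each impression carries a positive weight, and the exposure $E(i)$ is the total weight of the impressions of item $i$. Fairness is one minus the Gini index:

$$\mathrm{Fair}_n=1-\frac{\sum_{i,j}|E(i)-E(j)|}{2m\sum_iE(i)}=\frac{\sum_{i,j}\min\{E(i),E(j)\}}{m\sum_iE(i)}. \tag{1}$$

If $J$ items share all exposure equally, then $m\,\mathrm{Fair}_n=J$.

Let $\rho$ bound the ratio of any two weights. The four measures of [14] are special cases. Equality of binary exposure has $\rho=1$, and equality of position-based exposure has $\rho=\log_2(1+K)$. For the two equity measures, these values are multiplied by the ratio of the largest to the smallest merit.

### 2.3 Smoothed catalogs

A catalog is *$s$-smoothed* if

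$$x_i=\bar x_i+sg_i,\qquad \|\bar x_i\|\le1,\qquad 0<s\le1/r,$$

where the centers $\bar x_i$ are arbitrary and the $g_i\sim N(0,I_d)$ are independent.

## 3 Cascading Bandits with Arbitrary Reward Models

A *reward model* assigns a number $y\in[-1,1]$ to each examined item after the user responds. This number may depend on the item, its position, the click, the whole past, the catalog and $\theta$.

### 3.1 Algorithm

**Algorithm 1.** Start with $M_1=\lambda I$, where $\lambda>0$, and $B_1=0$. In round $t$:

1. Set $\hat\theta_t=M_t^{-1}B_t$ and $\sigma_t(x)=\|x\|_{M_t^{-1}}$.
2. Give item $i$ the score $U_t(i)=\hat\theta_t^\top x_i+(\alpha_t+\xi_{t,i})\,\sigma_t(x_i)$.
3. Show $K$ items with the highest scores, in any order and with any tie-breaking.
4. For each examined item, with feature $x$ and reward $y$, add $xx^\top$ to $M$ and $yx$ to $B$.

The exploration levels $0\le\alpha_1\le\alpha_2\le\cdots$ and the perturbations $\xi_{t,i}$ may be chosen adaptively. UCB has $\xi=0$. Thompson sampling [2] with covariance $vM_t^{-1}$ has $\alpha_t=0$ and $\xi_{t,i}\sim N(0,v)$.

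The algorithm of [14] is UCB with constant $\alpha$. It gives reward $\mathcal F_k$ to a click at position $k$ and $-\gamma\mathcal F_k$ to an examined item that is not clicked. Its learning rate can be absorbed into $\lambda$ and $\alpha$. Dividing the rewards and $\alpha$ by a common constant puts the rewards in $[-1,1]$ without changing any list.

### 3.2 The signal of a learner

A reward model can try to erase what the learner knows, so that tiny changes decide the ranking. We measure the distance from this state by the *signal*

$$S_t=\max\left\{\frac{\theta^\top B_t}{Kt},\ \frac{\big|\,\|\hat\theta_t\|_{M_t}-\alpha_t\big|}{\sqrt{Kt}}\right\}. \tag{2}$$

The first entry is the sum of reward times attraction probability over past examinations, per list slot. When $\alpha_t\ll\sqrt t$, the second is essentially the root mean square of the fitted rewards, per list slot. The second entry can be computed by the learner.

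Given $\nu\in(0,1]$ and $\beta\ge0$, call round $t$ *exceptional* if $S_t<\nu$ or $\max_i|\xi_{t,i}|>\beta$. Let $Z_n$ be the number of exceptional rounds up to $n$.

## 4 Analysis of Fairness Upper-Bound

**Theorem 1.** *Let $\Gamma=(K+d^2)\,d^2\ln^3(m/s)$. With probability at least $1-2/m$, an $s$-smoothed catalog has the following property. For every user as in Section 2.1, every reward model, every instance of Algorithm 1, and all $n\ge1$, $\nu\in(0,1]$ and $\beta\ge0$,*

$$\mathbb E[\mathrm{Fair}_n]\le C\rho\left(\frac{\Gamma}{q\,\nu s\,m}+\frac{\lambda+\Gamma\beta^2/(q\nu^2s^2)+K\,\mathbb E[Z_n]}{\max\{m,Kn\}}\right). \tag{3}$$

*Here $C$ is an absolute constant, and expectations are over the interaction with the catalog fixed.*

For UCB we take $\beta=0$. If the signal is at least $\nu$ after a short initial period, the whole bound is of order $1/m$ at every horizon. More generally, the second term vanishes as $n\to\infty$ whenever $\beta^2=o(n)$ and $\mathbb E[Z_n]=o(n)$. The exploration level enters only through the signal, and reordering items within the list does not affect the bound.

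### 4.1 Proof of Theorem 1

We prove two lemmas about the catalog, one about the learner and one about the Gini index, and then combine them.

For $A\subseteq\mathbb R^d$, let $N(A)$ be the number of items in $A$, and let $\mu(A)=\sum_i\Pr(\bar x_i+sg\in A)$ with $g\sim N(0,I_d)$. Let $\mathcal C$ be the class of Boolean combinations of four sets $\{p>0\}$, where each $p$ is a polynomial of degree at most two. Put

$$L=700d^2\ell,\qquad W=100(K+L),\qquad h_j=2^{-j}\,\frac{\nu s}{8000r}\quad(j\ge0).$$

**Lemma 1.** *With probability at least $1-2/m$, all $x_i\ne0$, all $\|g_i\|\le r$, and every $A\in\mathcal C$ satisfies*

$$N(A)\le4\mu(A)+L,\qquad \mu(A)\le4N(A)+2L. \tag{4}$$

*Proof.* Gaussian concentration gives $\Pr(\|g\|>r)\le m^{-2}$, so the first two claims fail with probability at most $1/m$.

For (4) we use the symmetrization method of Vapnik and Chervonenkis [18]. Let $N'$ count the items of an independent copy of the catalog, and suppose that $A$ violates (4).

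- If $N(A)>4\mu(A)+L$, Markov's inequality gives $N(A)>2N'(A)+L$ with probability at least $1/2$.
- If $\mu(A)>4N(A)+2L$, Chebyshev's inequality and $\operatorname{Var}N'(A)\le\mu(A)$ give $N'(A)>2N(A)+L$ with probability at least $1/2$.

In both cases,

$$|N(A)-N'(A)|\ge\tfrac13\big(N(A)+N'(A)\big)\quad\text{and}\quad N(A)+N'(A)\ge L. \tag{5}$$

Swap each item with its copy independently with probability $1/2$. This preserves the joint law. For fixed points and a fixed $A$, Hoeffding's inequality bounds the probability of (5) by $2e^{-L/18}$.

Polynomials of degree at most two form a space of dimension at most $3d^2$, so the sets $\{p>0\}$ have VC dimension at most $3d^2$ [7]. By Sauer's lemma [16], they cut at most $(2m+1)^{3d^2}\le m^{6d^2}$ subsets from the $2m$ points. Hence $\mathcal C$ cuts at most $2^{16}m^{24d^2}$ subsets. Therefore (4) fails with probability at most $2^{18}m^{24d^2}e^{-L/18}\le1/m$. ∎

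From now on we fix a catalog satisfying Lemma 1. In particular, $\|x_i\|\le2$.

The next lemma says that few items are nearly tied for a place in the list. The scarcity of near-ties under perturbation is a familiar idea [3, 4]. We need it for all score functions at once, and with an error tolerance that grows with an item's uncertainty.

**Lemma 2.** *Let $H>0$, and let $M$ be positive definite with $\|M\|\le9H^2$. Write $z=M^{-1/2}x$ and $u(x)=b^\top z+a\|z\|$, where $a\ge0$. Suppose that*

$$\big\|b+az/\|z\|\big\|\ge\nu/5\quad\text{whenever }x\ne0\text{ and }\theta^\top x\ge0. \tag{6}$$

*Fix $j\ge0$. Call item $i$ a contender if $\|z_i\|\le2^{j+1}/H$ and $i$ is among the $K$ best for some score vector $V$ with $|V(k)-u(x_k)|\le7h_j\|z_k\|$ for all items $k$. Then there are at most $W$ contenders.*

*Proof.* Let $u^\pm(x)=u(x)\pm7h_j\|z\|$ and $\zeta=2^{j+1}/H$. Let $c$ be the $K$-th largest of the numbers $u^-(x_i)$, and define

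$$A=\{x:u^+(x)\ge c,\ \|z\|\le\zeta,\ \theta^\top x\ge0\},\qquad A'=\{x:u^-(x)>c\}.$$

Every contender lies in $A$, and $N(A')<K$. The sign of $b^\top z-c+a'\|z\|$ is determined by the signs of $a'$, of $b^\top z-c$ and of $a'^2\|z\|^2-(b^\top z-c)^2$. Each of the conditions $u^+\ge c$ and $u^->c$ is thus a union or intersection of two polynomial inequalities, and $A,A'\in\mathcal C$.

We claim that $\mu(A)\le6\mu(A')+1$. Set

$$\varepsilon=\frac{s}{12rH},\qquad Q=(\varepsilon/s)^2M\preceq I.$$

Fix a center $\bar x$. For independent standard Gaussian vectors $g,g'$, the points

$$X=\bar x+sg,\qquad X'=\bar x+s(I-Q)^{1/2}g+sQ^{1/2}g'$$

have the same distribution. Moreover,

$$M^{-1/2}(X'-X)=\varepsilon g'+\Delta,\qquad \Delta=sM^{-1/2}\big((I-Q)^{1/2}-I\big)g.$$

Since $1-\sqrt{1-t}\le t$ on $[0,1]$, we have $\|\Delta\|\le s\|M^{-1/2}Q\|\,\|g\|\le\varepsilon/4$ whenever $\|g\|\le r$.

Condition on a value of $g$ with $\|g\|\le r$ and $X\in A\setminus\{0\}$. Let $e$ be the unit vector in the direction of the vector in (6) at $X$. With probability at least $0.3-m^{-2}\ge1/6$, both $e^\top g'\ge1/2$ and $\|g'\|\le r$ hold.

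The vector in (6) is the gradient of the convex function $z\mapsto b^\top z+a\|z\|$. On the event just described, it follows that

$$u(X')\ge u(X)+\frac\nu5\left(\frac\varepsilon2-\frac\varepsilon4\right),\qquad \|M^{-1/2}X'\|\le\zeta+2r\varepsilon .$$

Using $u(X)\ge c-7h_j\zeta$ and $\zeta/\varepsilon+r\le25\cdot2^jr/s$, we obtain

$$u^-(X')\ge c+\frac{\nu\varepsilon}{20}-14h_j(\zeta+r\varepsilon)\ge c+\nu\varepsilon\left(\frac1{20}-\frac{350}{8000}\right)>c.$$

Thus $\Pr(X\in A)\le6\Pr(X'\in A')+m^{-2}$, and summing over the centers proves the claim. By (4),

$$N(A)\le24\mu(A')+4+L\le96K+49L+4\le W. \qquad∎$$

We now turn to the learner. Define

$$H_t=\sqrt{Kt},\qquad a_t=\frac{\alpha_t}{H_t+\alpha_t},\qquad u_t(x)=\frac{\hat\theta_t^\top x+\alpha_t\sigma_t(x)}{H_t+\alpha_t},$$

and the clock

$$\Phi_t=\ln\det M_t+\ln t+(\ln t+a_t).$$

Each of the three terms is nondecreasing in $t$. For the last one, note that $\alpha/(H+\alpha)$ increases with $\alpha$ and has derivative at least $-1/4$ in $\ln H$. The use of the determinant as a clock comes from [1].

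If $X$ and $y$ collect the features and rewards of all examinations before round $t$, then

$$\|\hat\theta_t\|_{M_t}^2=y^\top XM_t^{-1}X^\top y\le\|y\|^2\le H_t^2. \tag{7}$$

**Lemma 3.** *For any rewards in $[-1,1]$, if $\tau\le t$ and $\Phi_t-\Phi_\tau\le h\le1$, then $|u_t(x)-u_\tau(x)|\le6h\,\sigma_\tau(x)$ for all $x$.*

*Proof.* Each term of the clock increases by at most $h$. Hence $t\le e^h\tau$, $|a_t-a_\tau|\le h$ and $M_\tau\preceq M_t\preceq e^hM_\tau$.

Let $X$ and $y$ now collect the examinations in rounds $\tau,\dots,t-1$. Then

$$\hat\theta_t-\hat\theta_\tau=M_t^{-1}X^\top(y-X\hat\theta_\tau),\qquad X^\top X\preceq hM_t,\qquad X^\top X\preceq2hM_\tau.$$

We have $\|y\|^2\le K(t-\tau)\le2hH_\tau^2$, and (7) gives $\|X\hat\theta_\tau\|^2\le2hH_\tau^2$. Therefore

$$|(\hat\theta_t-\hat\theta_\tau)^\top x|\le\|XM_t^{-1}x\|\,\|y-X\hat\theta_\tau\|\le\sqrt h\,\sigma_t(x)\cdot2\sqrt{2h}\,H_\tau\le3hH_\tau\sigma_\tau(x).$$

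Put $v_t=\hat\theta_t^\top x/H_t$ and suppress $x$. By (7), $|v_\tau|\le\sigma_\tau$. Since $1-H_\tau/H_t\le h/2$, we get $|v_t-v_\tau|\le3.5h\sigma_\tau$. Also $|\sigma_t-\sigma_\tau|\le h\sigma_\tau/2$. The lemma follows from the identity

$$u_t-u_\tau=(1-a_t)(v_t-v_\tau)+a_t(\sigma_t-\sigma_\tau)+(a_t-a_\tau)(\sigma_\tau-v_\tau). \qquad∎$$

**Lemma 4.** *Partition the impressions into $D,C_0,C_1,\dots$, where $C_j$ involves at most $n_j$ distinct items. Then*

$$\mathrm{Fair}_n\le2\rho\left(\frac{|D|}{\max\{m,Kn\}}+\frac1{mKn}\sum_{j\ge0}(n_0+\dots+n_j)\,|C_j|\right).$$

*Proof.* Number the items by any bijection $\pi$ onto $\{1,\dots,m\}$. Charging each pair to its higher-numbered item gives $\sum_{i,j}\min\{E(i),E(j)\}\le2\sum_i\pi(i)E(i)$. By (1), $\mathrm{Fair}_n$ is at most $2\rho/m$ times the average of $\pi$ over the impressions.

Number the items of $C_0$ first, then the new items of $C_1$, and so on. The impressions in $D$ contribute at most $m|D|/(Kn)$ to the average. Alternatively, number the items of $D$ before all others, which contributes at most $|D|$. Take the better of the two numberings. ∎

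It remains to construct the partition. We use the following fact twice. If impressions carry nonnegative values that are determined before the user responds, then the expected sum over all impressions is at most $1/q$ times the expected sum over the examined ones.

**Step 1: flat rounds.** Call round $t\le n$ *flat* if the least eigenvalue of $M_t$ is below $s^2n/m^3$. The flat rounds form an initial interval $1,\dots,t_1$, with $t_1=0$ if there are none.

If $t_1\ge1$, choose a unit vector $e$ with $e^\top M_{t_1}e<s^2n/m^3$. The slab $\{|e^\top x|\le s/m\}$ has $\mu\le1$, so it contains at most $W$ items by (4). In a flat round, any item outside the slab satisfies

$$\sigma_t(x)^2\ge\frac{(e^\top x)^2}{e^\top M_te}>\frac mn.$$

Hence the flat impressions with $\sigma_t^2\le m/n$ involve at most $W$ items. We put them in $C_0$.

We put the other flat impressions in $D$ and count those that are examined:

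- At most $K$ occur in round $t_1$.
- Fewer than $n/m$ earlier ones lie outside the slab, since each adds more than $s^2/m^2$ to $e^\top M_{t_1}e$.
- Each item in the slab contributes at most $n/m+1$, since an item examined $k$ times has $\sigma_t^2\le1/k$.

So this step adds at most $2W(n/m+1)/q$ impressions to $D$ in expectation.

**Step 2: the range of the clock.** Let

$$\Lambda=d\ln(1+4Km^3/s^2)+2\ell+1.$$

If $t_1<n$, then $M_{n+1}\preceq M_{t_1+1}+4KnI\preceq(1+4Km^3/s^2)M_{t_1+1}$. Thus $\Phi_t$ varies by at most $\Lambda$ over the non-flat rounds with $t\ge n/m$.

In round $t$, $\ln\det M$ grows by at least

$$\ln\Big(1+\sum\sigma_t^2\Big)\ge\frac12\sum\min\{\sigma_t^2,1/K\},$$

where the sums run over the examined items. Summing over rounds, as in the elliptical potential argument of [1], gives

$$\mathbb E\sum_{\text{non-flat impressions}}\min\{\sigma_t(x_i)^2,1/K\}\le2\Lambda/q. \tag{8}$$

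**Step 3: the other discarded impressions.** Let $\kappa=(K+4\beta^2/h_0^2)^{-1}$. Put a non-flat impression $(t,i)$ in $D$ if any of the following holds:

- round $t$ is exceptional;
- $t<n/m$;
- $Kt<\lambda+\beta^2/h_0^2$;
- $\sigma_t(x_i)^2>\kappa$.

By Step 1 and (8),

$$\mathbb E|D|\le\frac{2W(n/m+1)}q+K\,\mathbb E[Z_n]+\frac{Kn}m+\lambda+\frac{\beta^2}{h_0^2}+\frac{2\Lambda}{q\kappa}. \tag{9}$$

**Step 4: the remaining impressions involve few items.** Put each remaining impression $(t,i)$ in $C_j$, where $j\ge0$ is the least integer with $H_t\sigma_t(x_i)\le2^j$. Its round satisfies

$$\beta\le h_jH_t. \tag{10}$$

For $j=0$, this holds because $Kt\ge\beta^2/h_0^2$. For $j\ge1$, it holds because $h_jH_t>h_0/(2\sigma_t(x_i))\ge\beta$.

Fix $j$, and group the rounds of these impressions by the value of $\lfloor\Phi_t/h_j\rfloor$. There are at most $2\Lambda/h_j$ groups. Let $\tau$ be the first round of a group and $t$ any round in it. By Lemma 3 and (10), every item $k$ satisfies

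$$\left|\frac{U_t(k)}{H_t+\alpha_t}-u_\tau(x_k)\right|\le7h_j\sigma_\tau(x_k).$$

If $(t,i)\in C_j$, we also have $\sigma_\tau(x_i)\le2\sigma_t(x_i)\le2^{j+1}/H_\tau$. So $i$ is a contender in Lemma 2 with

$$M=M_\tau,\qquad H=H_\tau,\qquad a=a_\tau,\qquad b=\frac{M_\tau^{-1/2}B_\tau}{H_\tau+\alpha_\tau}.$$

We check the hypotheses of that lemma. Since $\lambda\le H^2$, we have $\|M\|\le5H^2$ and $\|\theta\|_M^2\le2H^2$. For $x\ne0$ with $\theta^\top x\ge0$, let

$$G=M^{-1/2}B_\tau+\alpha_\tau z/\|z\|.$$

The triangle inequality gives $\|G\|\ge\big|\|\hat\theta_\tau\|_M-\alpha_\tau\big|$. Also,

$$\sqrt2H\|G\|\ge(M^{1/2}\theta)^\top G=\theta^\top B_\tau+\alpha_\tau\theta^\top x/\|z\|\ge\theta^\top B_\tau.$$

Since $S_\tau\ge\nu$, one of these two bounds gives $\|G\|\ge\nu H/\sqrt2$. If $\alpha_\tau\le2H$, then $\|G\|/(H+\alpha_\tau)\ge\nu/5$. If $\alpha_\tau>2H$, then (7) gives $\|G\|/(H+\alpha_\tau)\ge(\alpha_\tau-H)/(\alpha_\tau+H)\ge1/3$. This proves (6).

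Each group therefore contributes at most $W$ items to $C_j$. Including the slab items from Step 1, we may take $n_j=3W\Lambda2^j/h_0$.

**Step 5: summation.** We have $n_0+\dots+n_j\le6W\Lambda2^j/h_0$. An impression in $C_j$ with $j\ge1$ satisfies $2^j\le2\sqrt{Kn}\,\sigma_t(x_i)$ and $\sigma_t(x_i)^2\le1/K$. By Cauchy–Schwarz and (8),

$$\mathbb E\sum_j2^j|C_j|\le Kn\big(1+2\sqrt{2\Lambda/q}\big)\le4Kn\sqrt{\Lambda/q}.$$

Lemma 4 now yields

$$\mathbb E[\mathrm{Fair}_n]\le2\rho\left(\frac{24W\Lambda^{3/2}}{h_0\sqrt q\,m}+\frac{\mathbb E|D|}{\max\{m,Kn\}}\right).$$

Writing $\ell'=\ln(m/s)$, we have $W=O((K+d^2)\ell')$, $\Lambda=O(d\ell')$ and $1/h_0=O(\sqrt{d\ell'}/(\nu s))$. Substituting these and (9) proves (3). ∎

## 5 Analysis of Fairness Lower-Bound

The next theorem shows that the dependence on $\nu$ and $s$ in the first term of (3) cannot be improved in general, apart from logarithms.

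**Theorem 2.** *Let $d\ge1+16\ln m$, $d<K\le m/2$, $0<s\le1/(100d^2)$ and $0<\nu\le1/5$. There are centers such that, with probability at least $1-1/m$, the $s$-smoothed catalog has the following property. For every user with all $w(i)\le1/(2K)$, and for UCB with any constant $\alpha\ge\sqrt\lambda$, there is a history-dependent reward model under which, almost surely, $S_t\ge\nu$ for all large $t$ and binary exposure satisfies*

$$\liminf_{n\to\infty}\mathrm{Fair}_n\ge\frac{c_0}{Km}\min\left\{m,\frac1{\nu s\,dK}\right\}.$$

*Here $c_0>0$ is an absolute constant.*

In this range, the largest long-run effective catalog size compatible with signal $\nu$ is therefore $\min\{m,1/(\nu s)\}$, up to polynomial factors in $d$, $K$ and $\log(m/s)$. When $\nu$ or $s$ is small enough, fairness reaches order $1/K$. Both assumptions of Theorem 1 are thus needed.

### 5.1 Proof of Theorem 2

The reward model keeps $K-1$ items in the list and uses their rewards to choose the remaining item.

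**The catalog.** Let $e_1,\dots,e_d$ be the standard basis. We use $K-1$ *anchors*. The first $d$ have centers $0.8e_1$ and $0.8e_1+0.5e_k$ for $k=2,\dots,d$. Any further anchors have center $0.8e_1$.

The other items have centers $(e_1+p_i)/2$, where the $p_i\perp e_1$ are unit vectors with pairwise inner products at most $1/2$. Such vectors exist: for normalized random sign vectors, a pair fails with probability at most $e^{-(d-1)/8}\le m^{-2}$.

With probability at least $1-1/m$, all $\|g_i\|\le r\le1.5\sqrt d$. Assume this event, on which all $\|x_i\|\le1$. Solving for coefficients shows that the matrix of the first $d$ anchor centers has least singular value at least $1/(4\sqrt d)$. Its perturbation has norm at most $\sqrt d\,rs\le1/(8\sqrt d)$. Hence every vector of norm at most $1/(16\sqrt d)$ is a combination of anchor features with coefficients in $[-1/2,1/2]$.

Consider the convex set

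$$\Theta=\{3\nu(e_1+16rs\,p):p\perp e_1,\ \|p\|\le1\}.$$

Since $rs<1/4000$, every $\phi\in\Theta$ has $\|\phi\|\le1$. The value $\phi^\top x_i/(3\nu)$ lies in $[0.79,0.81]$ for anchors and in $[0.49,0.51]$ for other items. At the point $\phi^{(j)}=3\nu(e_1+16rs\,p_j)$, item $j$ beats every other non-anchor by at least $3\nu(4rs-2.1rs)>\nu rs$.

**The rewards.** We maintain $\phi_t\in\Theta$ with

$$B_t=(M_t-\lambda I)\phi_t, \tag{11}$$

starting from $\phi_1=3\nu e_1$. Each examined item receives the base reward $\phi_t^\top x\in[0,1/2]$. This preserves (11) with $\phi_{t+1}=\phi_t$.

Call a round *usable* if all anchors are shown and the whole list is examined. In a usable round, we may instead choose any $\phi_{t+1}\in\Theta$ with

$$\|\phi_{t+1}-\phi_t\|\le\frac1{16\sqrt d\,Kt}. \tag{12}$$

Indeed, the vector $(M_{t+1}-\lambda I)(\phi_{t+1}-\phi_t)$ has norm at most $1/(16\sqrt d)$. We can add it to $B$ by changing each anchor's reward by at most $1/2$.

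**The lists.** By (11), $\hat\theta_t=\phi_t-\lambda M_t^{-1}\phi_t$. Since $\alpha\ge\sqrt\lambda$,

$$\phi_t^\top x_i\le U_t(i)\le\phi_t^\top x_i+2\alpha\sigma_t(x_i).$$

Almost surely, every item shown infinitely often is examined infinitely often. So after a finite time, every shown item has $2\alpha\sigma_t(x_i)<\nu rs$. From then on all anchors are shown, and item $j$ is shown whenever $\phi_t=\phi^{(j)}$.

**The signal.** Each list is fully examined with conditional probability at least $1/2$. Thus, almost surely, there are at least $(1/2-o(1))Kt$ examinations before round $t$, and

$$\|\hat\theta_t\|_{M_t}\ge\|\phi_t\|_{M_t}-\sqrt\lambda\ge1.47\nu\sqrt{(1/2-o(1))Kt}-\sqrt\lambda.$$

Since $1.47>\sqrt2$, we have $S_t\ge\nu$ for all large $t$.

**The schedule.** Let

$$J=\min\left\{m-K+1,\ \left\lfloor\frac1{25000\,\nu s\,dK}\right\rfloor\right\}.$$

If $J=0$, keep $\phi_t$ constant, and the trivial bound $\mathrm{Fair}_n\ge1/m$ suffices. Otherwise, choose $J$ non-anchors. For each $T=2^k$, split the rounds $(T,2T]$ into $J$ slots of equal length, up to rounding. In the slot of item $j$, move straight toward $\phi^{(j)}$ as fast as (12) allows, and then stay there.

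The diameter of $\Theta$ is $96\nu rs\le144\nu s\sqrt d$, so a move takes at most $4608\,\nu s\,dKT+1$ usable rounds. By Azuma's inequality and Borel–Cantelli, almost surely, for all large $T$ the first half of every slot contains at least $0.2T/J\ge5000\,\nu s\,dKT$ usable rounds. Item $j$ is therefore shown throughout the second half of its slot.

The last complete block by round $n$ has $T\ge n/4$. Each of the $J$ items is thus shown at least $(1-o(1))n/(8J)$ times. By (1), $\liminf_n\mathrm{Fair}_n\ge J/(8Km)$. ∎

## 6 Results for Exposure-Aware Reward Models

The aim in [14] is to improve fairness while maintaining accuracy. For that aim, the signal condition can be replaced by a condition on clicks.

Let $p_t$ be the click probability of the list shown in round $t$. Given $c\in(0,1]$, call round $t$ *inaccurate* if $\sum_{\tau<t}p_\tau<c(t-1)$. Let $I_n$ be the number of inaccurate rounds up to $n$.

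**Corollary 3.** *Let the catalog satisfy Theorem 1. Suppose that clicked items receive rewards in $[f,1]$ and other examined items receive rewards in $[-\gamma,1]$, where $0<f\le1$ and $0\le\gamma\le fc/(2K)$. Use either Thompson sampling with variance parameter $v>0$, or UCB with any nondecreasing schedule, in which case put $v=0$. Then, for every $n$,*

$$\mathbb E[\mathrm{Fair}_n]\le C'\rho\left(\frac\lambda m+\frac{\Gamma K^4(1+v\ln m)}{qf^2c^4s^2\,m}+\frac{\mathbb E[I_n]}{\max\{n,m/K\}}\right),$$

*where $C'$ is an absolute constant.*

### 6.1 Proof of Corollary 3

In round $t$, the quantity $\theta^\top B$ increases by at least

$$Y_t=f\sum_{i\text{ clicked}}w(i)-\gamma\sum_{i\text{ examined}}w(i)\in[-1,1].$$

Let $q_k$ and $w_k$ be the examination and attraction probabilities at position $k$, so that $p_t=\sum_kq_kw_k$. By Cauchy–Schwarz, the conditional mean of $Y_t$ is

$$f\sum_kq_kw_k^2-\gamma p_t\ge fp_t^2/K-\gamma p_t.$$

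If round $t$ is not inaccurate, convexity and the bound on $\gamma$ show that the conditional means of the earlier rounds sum to at least $(t-1)fc^2/(2K)$.

By Azuma–Hoeffding, $\sum_{\tau<t}Y_\tau$ falls below the sum of its conditional means by more than $(t-1)fc^2/(4K)$ with probability at most $\exp(-(t-1)f^2c^4/(32K^2))$. Take $\nu=fc^2/(8K^2)$. Summing over $t$, the expected number of rounds with $S_t<\nu$ is at most

$$\mathbb E[I_n]+1+\frac{32K^2}{f^2c^4}.$$

With $\beta=2\sqrt{v\ln m}$, a round has $\max_i|\xi_{t,i}|>\beta$ with probability at most $2/m$. Substituting these bounds in (3) proves the claim. ∎

### 6.2 The effect of exploration, weights and penalties

Corollary 3 covers all three weight functions of [14], with $f=\min_k\mathcal F_k/\max_k\mathcal F_k$. It includes $\gamma=0$, the value used in their main comparison, and it includes the unmodified click reward.

The bound is uniform in the UCB exploration level. This is consistent with their observation that raising $\alpha$ does not yield fair exposure. At the extreme $\alpha\ge2\sqrt{Kn}$, inequality (7) gives $S_t\ge1$ in every round. Theorem 1 then applies with $Z_n=0$ to every reward model.

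Penalties above $fc/(2K)$ are outside Corollary 3. For them, Theorem 1 gives a bound in terms of the signal.

### 6.3 Comparison with selection-step interventions

The concentration can occur even when fairness costs almost no clicks. Take all centers equal to $e_1/2$, with $s=1/r^2$ and $\theta=e_1/K$. On the event of Lemma 1, we have $|Kw(i)-1/2|\le1/r\le1/3$. So $q=1/6$ is valid, every list has click probability at least $c=0.15$, and $I_n=0$.

Cycling through this catalog gives binary-exposure fairness tending to $1$. It loses at most $2/r\le1/\sqrt{\ln m}$ expected clicks per round against the best list. In contrast, if $d$, $K$, $\lambda$, $v$ and $1/f$ are polylogarithmic in $m$, every reward model in Corollary 3 has expected fairness at most $\mathrm{polylog}(m)/m$ at every horizon.

## 7 Conclusion and Future Work

On an $s$-smoothed catalog, a ridge-based UCB cascading bandit with bounded rewards and signal $\nu$ has an effective catalog of at most about $1/(\nu s)$ items. This holds up to the polynomial factors of Theorem 1, and the rate is attained in the range of Theorem 2. Reward models with small penalties that maintain accuracy cannot remove the signal. For catalogs much larger than these bounds, near-equal exposure therefore requires changing more than the rewards, or cancelling the learner's scores.

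The results have three main limits.

- The polynomial factors are not optimized. The bounds are numerically vacuous at the catalog sizes used in [14], and they do not contradict the gains measured there.
- The theorems concern one learner. For $|\mathcal U|$ users with separate learners, interleaving the numberings in Lemma 4 multiplies the average bound by $|\mathcal U|$. This is informative only when there are many more items than users.
- The smoothing model excludes an exactly constant feature coordinate and features normalized after perturbation.

Open questions include the exact dependence on $d$, a matching construction for $K\le d$, and the corresponding limit for learners that discount old observations.
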